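# Minimax $L^p$ estimation of densities and their derivatives on the whole line under Fourier-oscillating noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Liu bounded the $L^p$ risk of a wavelet estimator for a compactly supported density and its $d$th derivative under Fourier-oscillating noise, and left optimality open. We replace compact support by a moment bound of any order $\kappa\ge0$, where $\kappa=0$ imposes no restriction. We consider $1\le p<\infty$, balls of $B^{s+d}_{r,q}(\mathbb R)$ with $s>1/r$, and noise satisfying a tail and regularity condition. The rate is governed by the minimum of four explicit exponents, two of which depend on the order of the zeros and on the tails. If this minimum is positive, an adaptive thresholding estimator attains it up to logarithms. A matching lower bound holds when the noise conditions are two-sided. If, moreover, a single exponent attains the minimum, we obtain the exact order of the minimax risk.

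**Keywords:** Besov space; deconvolution; density derivative; Fourier-oscillating noise; minimax rate; wavelet estimation

## 1 Introduction and preliminary

We observe $n$ independent copies $W_1,\dots,W_n$ of $W=X+\delta$, where $X$ has an unknown density $f$ and the independent noise $\delta$ has a known density $g$. The aim is to estimate $f^{(d)}$ for a given integer $d\ge0$. Write $g^{ft}(t)=\int g(\xi)e^{\mathrm it\xi}d\xi$. The noise is called Fourier-oscillating if
$$|g^{ft}(t)|\ge c\,|\sin(\pi t/\lambda)|^{\nu}(1+|t|)^{-\alpha}\tag{1}$$
with $c,\lambda,\alpha>0$ and an integer $\nu$. We rescale so that $\lambda=2\pi$. We also take $\nu\ge1$, since (1) with $\nu=0$ implies (1) with $\nu=1$.

Delaigle and Meister [1] showed that the zeros allowed by (1) do not affect the $L^2$ rate when the support of $f$ has a finite left endpoint. Guo and Liu [2] treated derivatives, Besov balls and $L^p$ risk for compactly supported $f$. They gave upper bounds only.

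Without a support condition, the zeros can slow the $L^2$ rate [3, 4]. Belomestny and Goldenshluger [5] found moment conditions that restore the classical pointwise and $L^2$ rates. Goldenshluger and Kim [6] obtained the slower pointwise rates for heavy tails, and named global losses as a subject needing further study. For noise without zeros, Lepski and Willer [7] developed the $L^p$ theory on the whole space.

This paper develops the $L^p$ theory on the line under (1). Let $f$ lie in a ball of $B^{s+d}_{r,q}(\mathbb R)$ and have a bounded moment of order $\kappa\ge0$. Let $b\ge0$ be the tail index of the noise in condition $(A_b)$ of Section 1.3. **Throughout, $1\le p<\infty$, $1\le r,q\le\infty$ and $s>1/r$.** Put
$$\sigma=s+d,\qquad \tau=\tfrac1r-\tfrac1p,\qquad \rho=\min\{\kappa,b\},\qquad \gamma=2\nu-2+\tfrac2r-\rho,$$
$$\kappa_r=\kappa+1-\tfrac1r,\qquad \sigma_r=\sigma+1-\tfrac1r,\qquad D_1=2\sigma+2\alpha+1,\qquad D_2=D_1-\tfrac2r .$$
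Let $\mu$ be the smallest of
$$\mu_1=\frac{s}{D_1},\qquad \mu_2=\frac{s-\tau}{D_2},\qquad \mu_3=\frac{\kappa_rs+\sigma\tau}{\kappa_rD_1+\sigma\gamma},\qquad \mu_4=\frac{\kappa_r(s-\tau)+\sigma_r\tau}{\kappa_rD_2+\sigma_r\gamma}.\tag{2}$$
We say that the parameters lie in *zone $\iota$* if $\mu_\iota$ is positive and strictly smaller than the other three exponents. The main theorem of [2] has the exponent $\min\{\mu_1,\mu_2\}$.

Section 2 constructs unbiased estimators of pieces of the wavelet coefficients. Section 3 thresholds them and, under $(A_b)$ and $\mu>0$, attains $n^{-\mu p}$ adaptively up to logarithms. Section 4 proves a lower bound under $(A_b)$ and a converse condition $(B)$. Section 5 shows that, under both conditions,
$$\inf_{\hat f}\sup_f E\|\hat f-f^{(d)}\|_p^p\sim\begin{cases}(\ln n/n)^{\mu p}&\text{in zone 2},\\ n^{-\mu p}&\text{in zones 1, 3 and 4}.\end{cases}\tag{3}$$

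The symbols $\lesssim,\gtrsim,\sim$ hide constants independent of $n$, $f$ and all running indices. The constants $c,C$ may change from line to line.

### 1.1 Wavelet basis

Let $\varphi,\psi$ be a Daubechies scaling function and wavelet of class $C^{r_0}$, with an integer $r_0>s+d+\alpha+2$. Put $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$. Expansions start at $j=0$. The scaling coefficients are treated exactly like the wavelet coefficients of level $0$, so we suppress them in the notation.

**Lemma 1.1** ([8, Proposition 8.3]). *For every sequence $(c_k)$, $\|\sum_kc_k\psi_{j,k}\|_p\lesssim2^{j(1/2-1/p)}\|c\|_p$.*

Fix $L_0\ge2$ with $\operatorname{supp}\psi\subset[-L_0,L_0]$. Fix also an even $C^\infty$ function $0\le\chi\le1$ that equals $1$ on $[-L_0,L_0]$ and vanishes outside $[-L_0-1,L_0+1]$.

### 1.2 Besov spaces

With the usual Besov norm [8], let $\mathcal F$ be the set of probability densities satisfying
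$$\|f\|_{B^{s+d}_{r,q}}\le L,\qquad \int(1+|\xi|)^\kappa f(\xi)\,d\xi\le L .$$
We take $L$ so large that some density satisfies both inequalities strictly. With $\phi=(-1)^d\psi^{(d)}$, define
$$a_{j,k}=\int f(\xi)\,2^j\phi(2^j\xi-k)\,d\xi=2^{j(1/2-d)}\langle f^{(d)},\psi_{j,k}\rangle .$$

**Lemma 1.2** *For $f\in\mathcal F$ and $T\ge0$,*
$$\|a_{j,\cdot}\|_r\lesssim2^{-j(\sigma-1/r)},\qquad \sum_{|k|\ge2^jT}|a_{j,k}|\lesssim2^j(1+T)^{-\kappa}.\tag{4}$$

*Proof* The first bound is the wavelet characterization of $B^s_{r,q}$ [8, Theorem 9.6], applied to $f^{(d)}$. The sum in the second is at most $C2^jP(|X|\ge T-C)$. □

### 1.3 Conditions on the noise

Let $H(t)=(1-e^{\mathrm it})^\nu/g^{ft}(t)$ for $t\notin2\pi\mathbb Z$. Then (1) says that $|H(t)|\lesssim(1+|t|)^\alpha$.

**$(A_b)$** Condition (1) holds, and
$$\sum_{m\in\mathbb Z:\,|\xi+m|\ge T}g(\xi+m)\lesssim(1+T)^{-b}\qquad(\xi\in\mathbb R,\ T\ge0).$$
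If $b>0$, then $H$ extends to a $C^{\lceil b\rceil}$ function whose derivatives up to that order are $O((1+|t|)^\alpha)$.

**$(B)$** For large $|t|$, $1/H$ extends to a $C^\infty$ function whose derivatives of each order $\ge0$ are $O(|t|^{-\alpha})$. If $b<\kappa$, then also $g(\xi)\gtrsim|\xi|^{-1-b}$ for large $|\xi|$.

Thus $(A_0)$ adds to (1) only the boundedness of $\sum_mg(\cdot+m)$. Derivative conditions like those on $H$ also appear in [5].

A sum of $\nu$ independent uniform variables on $[0,1]$ has $H(t)=(-\mathrm it)^\nu$. It satisfies both conditions with any $b\ge\kappa$, and still does after adding an independent gamma or Laplace variable. Adding instead a Linnik variable, with characteristic function $(1+|t|^b)^{-1}$ and $0<b<2$, gives a heavy-tailed example.

We record two consequences of $(A_b)$. First, $g$ is bounded, so $g^{ft}\in L^2$ and (1) forces $\alpha>1/2$. Second, splitting according to whether $|X|\ge T/2$ shows that $f_W=f*g$ satisfies
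$$\sum_{m:\,|\xi+m|\ge T}f_W(\xi+m)\lesssim(1+T)^{-\rho}\qquad(f\in\mathcal F).\tag{5}$$
Condition $(A_b)$ is assumed from now on.

## 2 Linear estimation of the coefficients

The inversion formula in [1, 2] sums $\nu$th differences across the support of $f$. We cut such a sum into dyadic pieces, which will be thresholded separately. As in [5, 6], the sums run away from the origin. The dyadic treatment of the zeros is related to the mirror wavelets of [9].

Write $N=2^l$ and define the polynomials
$$U_l(\zeta)=N^{-1}\sum_{m=N}^{2N-1}\zeta^m,\qquad A_l=1-(1-U_l)^\nu,\qquad A_{-1}=1,\qquad F_l=A_{l-1}-A_l\quad(l\ge0).$$
The coefficients of $A_l$ and $F_l$ are $O(1/N)$, and $F_l$ contains only powers in $[\lfloor N/2\rfloor,2\nu N]$.

The polynomial $(1-U_l)/(1-\zeta)$ has coefficients in $[0,1]$ and degree less than $2N$. Hence $Q_l=F_l/(1-\zeta)^\nu$ is a polynomial with coefficients $O(N^{\nu-1})$ and powers in the same range as $F_l$. Since $|U_l(e^{\mathrm it})|\lesssim(N|t|)^{-1}$ for $|t|\le\pi$,
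$$|Q_l(e^{\mathrm it})|\lesssim N^\nu(1+N|t|)^{-\nu-1}\qquad(|t|\le\pi).\tag{6}$$

Below, $\pm$ means $+$ for $k\ge0$ and $-$ for $k<0$. Let $(Sa)_{j,k}=a_{j,k\pm2^j}$ be the outward shift, and put
$$\theta_{j,k,l}=(F_l(S)a)_{j,k}.$$
Since $a_{j,\cdot}\in\ell_1$, we have $(A_l(S)a)_{j,k}\to0$ as $l\to\infty$. Therefore $a_{j,k}=\sum_{l\ge0}\theta_{j,k,l}$.

Define real functions $R_j^\pm$ and $K^\pm_{j,l}$ by
$$(R_j^\pm)^{ft}(t)=\frac{(1-e^{\pm\mathrm it})^\nu}{g^{ft}(-t)}\,\phi^{ft}(2^{-j}t),\qquad (K_{j,l}^\pm)^{ft}(t)=Q_l(e^{\pm\mathrm it})(R_j^\pm)^{ft}(t).$$
With $K_{j,k,l}=K^\pm_{j,l}(\cdot-2^{-j}k)$, set
$$\hat\theta_{j,k,l}=\frac1n\sum_{m=1}^nK_{j,k,l}(W_m),\qquad v_{j,k,l}=EK_{j,k,l}^2(W).$$
Fourier inversion gives $E\hat\theta_{j,k,l}=\theta_{j,k,l}$. This construction and the next lemma apply equally with $\chi$ in place of $\phi$.

**Lemma 2.1** *Let $f\in\mathcal F$ and $G=2^{j(2\alpha+1)}$. There is $C_0\ge1$, depending only on the noise and $\phi$, such that*
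$$\|K_{j,k,l}\|_\infty\le B_{j,l}:=C_02^{j(\alpha+1)}N^{\nu-1}.$$
*For every $T\ge0$ and every residue class $\mathcal K$ modulo $2^j$,*
$$v_{j,k,l}\lesssim GN^{2\nu-2-\rho},\qquad \sum_{k\in\mathcal K,\ |k|\ge2^jT}v_{j,k,l}\lesssim GN^{2\nu-1}(N+T)^{-\rho}.\tag{7}$$

*Proof* We treat $k\ge0$, the other case being symmetric, and write $R=R_j^+$, $K=K^+_{j,l}$. The function $\phi^{ft}$ and its derivatives are $O((1+|t|)^{-\alpha-2})$. So $(A_b)$ and the Plancherel formula give
$$\sum_m|R^{ft}(t+2\pi m)|\lesssim2^{j(\alpha+1)},\qquad \sum_m|R^{ft}(t+2\pi m)|^2\lesssim G,\qquad \int|\xi|^{2\lceil b\rceil}R^2\lesssim G .$$
By Fourier inversion,
$$K^*(\xi):=\sup_{m\in\mathbb Z}|K(\xi+m)|\le\int_{-\pi}^{\pi}|Q_l(e^{\mathrm it})|\,\Big|\sum_mR^{ft}(t+2\pi m)e^{-2\pi\mathrm im\xi}\Big|\,dt .$$
This and (6) prove the uniform bound. The Minkowski inequality and the Parseval identity also give
$$\int_0^1(K^*)^2\lesssim GN^{2\nu-2},\qquad \|K\|_2^2+2^{-2j}\|K'\|_2^2\lesssim GN^{2\nu-1}.\tag{8}$$

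For the first claim in (7), take $T=0$ in what follows. If $\rho=0$ or $N+T<2$, both claims follow from (8) and the boundedness of $\sum_mf_W(\cdot+m)$. Otherwise, split the integral defining $v_{j,k,l}$ at $|\xi|=(N+T)/4$. By (5) and (8), the outer part satisfies both bounds.

For the inner part, let $\tilde R=R\,1\{|\cdot|\ge(N+T)/4\}$. Since $b>0$, we have $2\lceil b\rceil\ge1+\rho$, and so $\|\tilde R\|_2^2\lesssim G(N+T)^{-1-\rho}$. If $k\ge2^jT$ and the power $m$ occurs in $Q_l$, then $2^{-j}k+m\ge(N+T)/2$. Hence, for $|\xi|<(N+T)/4$, the Cauchy–Schwarz inequality gives
$$K_{j,k,l}^2(\xi)\lesssim N^{2\nu-1}\sum_{m=0}^{2\nu N}\tilde R^2(\xi-2^{-j}k-m).$$
By (5), the inner part is therefore $O(N^{2\nu-1}\|\tilde R\|_2^2)$ for one $k$, and $O(N^{2\nu}\|\tilde R\|_2^2)$ after summation over $\mathcal K$. □

For a sequence $c$ and an integer $i\ge0$, let $c[i]$ be the $2^i$th largest of the numbers $|c_k|$. Then $\|c\|_p\le\sum_i2^{i/p}c[i]$. For an array $(c_{j,k,l})$, put $\mathcal Tc=\sum2^{j(d-1/2)}c_{j,k,l}\psi_{j,k}$. Thus $f^{(d)}=\mathcal T\theta$, and Lemma 1.1 yields
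$$\|\mathcal Tc\|_p\lesssim\sum_{j,l,i\ge0}2^{jd+(i-j)/p}\,c_{j,\cdot,l}[i].\tag{9}$$

To a triple $(j,l,i)$ we attach the coordinates
$$x=j,\qquad y=\max\{l,i-j\},\qquad z=x+y-\max\{i,l\}\in[0,x],$$
and the quantities
$$w_0=\max\{\sigma x+(y-z)/r,\ (1+\kappa)y-z\},$$
$$\eta_n=n^{-1/2}2^{(\alpha+1/2)x+(\nu-1-\rho/2)y-(y-l)/2}+n^{-1}2^{(\alpha+1)x+(\nu-1)y}.$$
Here $n\ge2$ may be any real number. Note that $B_{j,l}/n\lesssim\eta_n$.

**Lemma 2.2** *Let $f\in\mathcal F$ and fix $(j,l,i)$.*

(a) *We have $\theta_{j,\cdot,l}[i]\lesssim2^{-w_0}$. The same holds for the coefficients of a difference of two members of $\mathcal F$.*

(b) *There is a set $E_0=E_0(f)$ of at most $2^{i-2}$ indices such that*
$$\sup_{k\notin E_0}v_{j,k,l}/n\lesssim\eta_n^2,\qquad \sum_{k\notin E_0}v_{j,k,l}/n\lesssim2^{x+y}\eta_n^2 .$$

*Proof* (a) We use only (4). For $p_1\in\{1,r\}$, the Young and Hölder inequalities give $\|\theta_{j,\cdot,l}\|_{p_1}\lesssim\|a_{j,\cdot}\|_{p_1}$ and $\|\theta_{j,\cdot,l}\|_\infty\lesssim N^{-1/p_1}\|a_{j,\cdot}\|_{p_1}$. Hence
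$$\theta_{j,\cdot,l}[i]\lesssim2^{-\max\{i,l\}/p_1}\|a_{j,\cdot}\|_{p_1}.$$
The choice $p_1=r$ gives the bound $2^{-\sigma x-(y-z)/r}$.

Now take $p_1=1$. Only the $a_{j,k}$ with $|k|\ge2^j\lfloor N/2\rfloor$ enter $\theta_{j,\cdot,l}$, which gives the bound $2^{z-(1+\kappa)y}$ when $y=l$. If $y>l$, discard the at most $2^{i-1}$ indices with $|k|<2^{i-2}$. Since the shift is outward, the remaining $\theta_{j,k,l}$ have $\ell_1$ norm $O(2^{j-\kappa y})$. This gives the same bound.

(b) If $i\le j+l+5$, take $E_0=\emptyset$ and use (7). Otherwise $i=x+y$, and (7) together with $2\nu-1\ge1$ gives
$$\sum_{|k|\ge2^{i-4}}v_{j,k,l}/n\lesssim2^jGN^{2\nu-1}2^{-\rho y}/n\le2^{i}\eta_n^2 .$$
Let $E_0$ consist of the indices with $|k|<2^{i-4}$ and the $2^{i-3}$ other indices with the largest $v_{j,k,l}$. □

## 3 Nonlinear estimation

We use hard thresholding as in [2, 10], with empirical variances as in [11, 12]. Let
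$$\hat v_{j,k,l}=\frac1n\sum_{m=1}^nK^2_{j,k,l}(W_m),\qquad \hat t_{j,k,l}=\sqrt{\frac{\hat v_{j,k,l}\,T\ln n}{n}}+\frac{B_{j,l}\,T\ln n}{n},$$
where $T$ is a constant. Put $\tilde\theta_{j,k,l}=\hat\theta_{j,k,l}$ if $2^j,2^l\le n$ and $|\hat\theta_{j,k,l}|>8\hat t_{j,k,l}$, and put $\tilde\theta_{j,k,l}=0$ otherwise. The estimator is
$$\hat f_{n,d}=\mathcal T\tilde\theta .$$
It does not use $r,q,\kappa,b$ or $L$. It uses $s$ only through the upper bound needed to choose $r_0$.

By (9) and Lemma 2.2, bounding its risk reduces to a linear program. Consider the cone
$$\mathcal C=\{e=(x,y,z,w):\ 0\le z\le x,\ y\ge0,\ w\ge w_0(x,y,z)\}$$
and the linear forms
$$\Lambda(e)=w-dx-(y-z)/p,$$
$$D(e)=2w+(2\alpha+1)x+(2\nu-2-\rho)y,\qquad D'(e)=w+(\alpha+1)x+(\nu-1)y .$$
With $e_0=(0,1,0,1/r)$, put
$$e_1=(1,0,0,\sigma),\quad e_2=(1,0,1,\sigma-\tfrac1r),\quad e_3=\kappa_re_1+\sigma e_0,\quad e_4=\kappa_re_2+\sigma_re_0,$$
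$$e_5=(0,1,0,1+\kappa),\qquad e_6=(0,0,0,1).$$
On $\mathcal C$ we have $D\ge(2\alpha-1)x+(2\nu+2\kappa-\rho)y$, so $D>0$ on $\mathcal C\setminus\{0\}$. Formula (2) says that $\mu_\iota=\Lambda(e_\iota)/D(e_\iota)$ for $\iota=1,\dots,4$.

**Lemma 3.1** *The vectors $e_1,\dots,e_6$ generate $\mathcal C$. If $\mu>0$, then $\Lambda\ge\mu D$ and $\Lambda>\mu D'$ at each of them. In zone $\iota$, the equality $\Lambda=\mu D$ holds at no generator other than $e_\iota$.*

*Proof* The two terms defining $w_0$ differ by $\sigma(x-z)+\sigma_rz-\kappa_ry$. The sign of this expression divides the orthant $\{x-z\ge0,\ z\ge0,\ y\ge0\}$ into two cones. The graph of $w_0$ is generated by $e_1,\dots,e_4$ over the first and by $e_3,e_4,e_5$ over the second. Adding $e_6$ gives $\mathcal C$.

By definition, $\Lambda\ge\mu D$ at $e_1,\dots,e_4$. The inequality is strict at $e_6$ because $\mu\le\mu_1<1/2$. Since $\sigma e_5=e_3-(\kappa_r,0,0,0)$,
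$$\sigma(\Lambda-\mu D)(e_5)=(\Lambda-\mu D)(e_3)+\kappa_r\big(d+\mu(2\alpha+1)\big)\ge0 .$$
Equality forces $\kappa_r=0$ and $\mu=\mu_3=\mu_4$, which does not happen in any zone.

Next, $D-D'=w+\alpha x+(\nu-1-\rho)y$. This is positive at $e_1,e_2,e_6$, where $y=0$, and at $e_3,e_5$, where $w=(1+\kappa)y$. At $e_4=(x,y,x,w)$ it equals $(\alpha-1)x+(\nu+\kappa-\rho)y$. Wherever it is positive, $\Lambda\ge\mu D>\mu D'$.

If it is not positive at $e_4$, then $\nu y\le(1-\alpha)x$. As $\alpha>1/2$, this gives $y<x$ and $\nu y<\alpha x$. Consequently
$$D'(e_4)\le(\sigma-\tfrac1r+\alpha+1)x+\nu y<xD_2,\qquad \Lambda(e_4)=(x-y)\Lambda(e_2)+y\Lambda(e_1)\ge\mu xD_2 .\quad\square$$

In zone $\iota$, let $e_*=(x_*,y_*,z_*,w_*)$ be the multiple of $e_\iota$ with $D(e_*)=\log_2n$. Define
$$(j_*,l_*,i_*)=(x_*,\ y_*,\ x_*+y_*-z_*),\qquad \Delta=|j-j_*|+|l-l_*|+|i-i_*|.$$

**Lemma 3.2** *Let $\mu>0$ and $\Gamma_n(j,l,i)=2^{jd+(i-j)/p}\min\{2^{-w_0},\eta_n\}$.*

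(a) *We have $\sup_{\mathcal F}\|f^{(d)}\|_p<\infty$ and $\sum_{j,l,i}\Gamma_n\lesssim(\ln n)^3n^{-\mu}$.*

(b) *In each zone there is $c_*>0$ with $\Gamma_n\lesssim n^{-\mu}2^{-c_*\Delta}$. In particular, $\sum\Gamma_n\lesssim n^{-\mu}$.*

*Proof* Lemma 3.1 gives $\Lambda(e)\gtrsim|e|$ on $\mathcal C$. Also $i-j=y-z-(l-i)_+$ and $j+l+i\le2(x+y)$. Therefore
$$2^{jd+(i-j)/p-w_0}\le2^{-c(j+l+i)}.\tag{10}$$
With (9) and Lemma 2.2(a), this bounds $\|f^{(d)}\|_p$.

We may treat the two summands of $\eta_n$ separately. For either of them, write its minimum with $2^{-w_0}$ as $2^{-w}$. Then $e=(x,y,z,w)\in\mathcal C$, and the corresponding part of $\Gamma_n$ equals $2^{-\Lambda(e)-(l-i)_+/p}$. Moreover,
$$D(e)\ge\log_2n+(y-l)\quad\text{for the first summand},\qquad D'(e)\ge\log_2n\quad\text{for the second}.$$
Hence $\Gamma_n\le2n^{-\mu}$. Using this bound for $j+l+i\le C\ln n$ and (10) elsewhere proves (a).

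For (b), consider the first summand. Write $e=\sum_{m=1}^6 t_me_m$ with $t_m\ge0$. Then
$$|e-e_*|\lesssim\sum_{m\ne\iota}t_m+D(e)-D(e_*).$$
By Lemma 3.1, $(\Lambda-\mu D)(e)\gtrsim\sum_{m\ne\iota}t_m$. Thus
$$\Lambda(e)-\mu\log_2n=(\Lambda-\mu D)(e)+\mu\big(D(e)-D(e_*)\big)\gtrsim|e-e_*|+(y-l).$$
This suffices, because $\Delta\lesssim|e-e_*|+(y-l)+(l-i)_+$.

For the second summand, Lemma 3.1 gives $\Lambda(e)\ge\mu D'(e)+c|e|$. Here $|e|\gtrsim D'(e)\ge\log_2n$, and hence $|e|\gtrsim\Delta$. □

There are infinitely many coefficients at each level, so we need a deviation bound that can be summed over $k$.

**Lemma 3.3** *Let $\bar Y$ be the mean of $n$ independent copies of $Y$, where $|Y|\le B$ and $EY^2\le v$. For $u\ge8$,*
$$P\big\{|\bar Y-EY|>\sqrt{2vu/n}+Bu/n\big\}\le2(nv/B^2)\exp(-u).$$

*Proof* Put $\omega=nv/B^2$. The Bernstein and Bennett inequalities [13, Theorems 2.10 and 2.9] bound the probability by $2\exp(-u)$ and by $2(\omega\exp(1)/u)^u$, respectively. Use the first if $\omega\ge1$ and the second if $\omega<1$. □

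**Theorem 3.1** *Assume $(A_b)$ and $\mu>0$. There is $T_0=T_0(p,\alpha,\nu,d)$ such that, for $T\ge T_0$,*
$$\sup_{f\in\mathcal F}E\|\hat f_{n,d}-f^{(d)}\|_p^p\lesssim(\ln n)^{3p}\Big(\frac{\ln n}{n}\Big)^{\mu p}.$$
*In each of the four zones, the factor $(\ln n)^{3p}$ can be omitted.*

*Proof* Put $u=T\ln n$ and $n'=n/\ln n$, and drop indices. Apply Lemma 3.3 to $K(W)$, and to $K^2(W)$ with the bounds $B^2$ and $B^2v$. By (7), $\sum_kv/B^2\lesssim2^l$. So there is an event $\Omega$ with $P(\Omega^c)\lesssim n^{3-T}$ on which, for all $k$ and all $2^j,2^l\le n$,
$$|\hat\theta-\theta|\le\sqrt{2vu/n}+Bu/n,\qquad |\hat v-v|\le v/2+2B^2u/n .$$
These inequalities imply $|\hat\theta-\theta|\le4\hat t$ and $\hat t\lesssim\sqrt{v/n'}+B/n'$. A retained coefficient then has $|\theta|>4\hat t$, and a discarded one has $|\theta|\le12\hat t$. Hence, on $\Omega$,
$$|\tilde\theta-\theta|\lesssim\min\{|\theta|,\ \sqrt{v/n'}+B/n'\}.$$
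This also holds if $2^j>n$ or $2^l>n$, since (4) then gives $|\theta|\lesssim\min\{1,2^{j-l}\}\le B/n$.

By Lemma 2.2 and (9), $\|\hat f_{n,d}-f^{(d)}\|_p\lesssim\sum\Gamma_{n'}$ on $\Omega$. Lemma 3.2 bounds this sum as required.

It remains to treat $\Omega^c$. Every retained coefficient exceeds $B/n$ in absolute value, so for every sample
$$\sum_k|\tilde\theta_{j,k,l}|\le\frac nB\sum_k\hat\theta_{j,k,l}^2\le\frac nB\sup_\xi\sum_kK^2_{j,k,l}(\xi)\lesssim\frac nB\big(2^j\|K\|_2^2+\|K\|_2\|K'\|_2\big).$$
By (8), $\|\hat f_{n,d}\|_p\lesssim n^C$ with $C=C(\alpha,\nu,d)$. Thus $\Omega^c$ contributes $O(n^{Cp+3-T})$ to the risk. This is $O(n^{-p/2})$ for large $T$, and $\mu<1/2$. □

**Remark 3.1** The same estimator also attains the bound of [2, Theorem 3.1] under the assumptions of that theorem, namely (1) and support in a fixed interval. In that case $\sum_mf(\cdot+m)$ is bounded, so (5) holds with $\rho=0$. On $\Omega$, only triples with bounded $y$ contribute, and their bounds are comparable to those at $(j,0,\min\{i,j\})$. Hence only the face $y=0$ of $\mathcal C$ is needed. It is generated by $e_1,e_2,e_6$, for which $\alpha>1/2$ was not used. The resulting exponent is $\min\{\mu_1,\mu_2\}$.

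## 4 Lower bound

We use two standard facts [14, Theorems 2.12 and 2.5].

- **Assouad's lemma.** Suppose that laws indexed by $\{0,1\}^I$ have bounded Kullback divergence between neighbours. Then every estimator of the index has maximal expected Hamming error $\gtrsim|I|$.
- **Fano's lemma.** Suppose that $M\ge2$ laws have Kullback divergence at most $(\ln M)/10$ from a further law. Then every test among these $M+1$ laws has maximal error probability $\gtrsim1$.

**Theorem 4.1** *Assume $(A_b)$ and $(B)$. Then, for large $n$,*
$$\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f^{(d)}\|_p^p\gtrsim\max\big\{n^{-\mu_1p},\ (\ln n/n)^{\mu_2p},\ n^{-\mu_3p},\ n^{-\mu_4p}\big\}.$$
*In particular, no estimator is uniformly consistent on $\mathcal F$ if $\mu\le0$.*

*Proof* Fix $\iota\in\{1,2,3,4\}$. Let $n'=n/\ln n$ if $\iota=2$, and $n'=n$ otherwise. Let $(x,y,z,w)$ be the multiple of $e_\iota$ at which $D=\log_2n'$. With a large constant integer $j_0$, put
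$$j=\lceil x\rceil+j_0,\qquad N=\lceil2^y\rceil,\qquad a=2^{-w},\qquad V=2^{y-z}.$$
The definitions of $\mathcal C$, $D$ and $\Lambda$ give
$$a2^{j\sigma}V^{1/r}\lesssim1,\qquad aVN^\kappa\lesssim1,\tag{11}$$
$$a^22^{-j(2\alpha+1)}N^{2+\rho-2\nu}\sim1/n',\qquad a2^{jd}V^{1/p}\sim (n')^{-\mu_\iota}.\tag{12}$$
Let $I=\{0\}$ if $\iota=4$, and $I=\{0,\dots,2^j-1\}$ otherwise. For $\iota\ne2$ we have $V\sim N2^{-j}|I|$. For $\iota=2$ we have $N=1$, $a\le1$ and $V\sim2^{-j}$.

*The hypotheses.* Let $\psi_M$ be a real Meyer wavelet in the Schwartz class, and let $\phi_0(\xi)=(1+\xi^2)^{-1-\kappa/2}$. Put
$$\Psi_k(\xi)=\sum_m\chi(m/N)\,\psi_M(2^j(\xi-m)-k),$$
and define $\Phi_k$ in the same way with $\phi_0$ in place of $\psi_M$. Set
$$F=\phi_0+N^{-1-\kappa}\phi_0(\cdot/N)+a\sum_{k\in I}\Phi_k,\qquad f_\omega=\frac{F+\epsilon a\sum_{k\in I}\omega_k\Psi_k}{\int F},\qquad \omega\in\{0,1\}^I .$$
For $\iota=2$, omit the last term of $F$ and allow at most one nonzero $\omega_k$.

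We have $\int\Psi_k=0$ and $|\Psi_k|\lesssim\Phi_k$. For $\iota=2$ we also have $|\Psi_k|\lesssim\phi_0$. So, for small $\epsilon$, each $f_\omega$ is a density with $f_\omega\ge F/(2\int F)$.

The $m$th derivatives of the sums over $k$ above have $L^r$ norm $O(2^{jm}V^{1/r})$. By interpolation, these sums have $B^\sigma_{r,q}$ norm $O(2^{j\sigma}V^{1/r})$. Their absolute integrals against $(1+|\xi|)^\kappa$ are $O(VN^\kappa)$. By (11), $\int F\sim1$, and the Besov norms and $\kappa$th moments of the $f_\omega$ are bounded.

Let $f^\circ$ satisfy the constraints of $\mathcal F$ strictly. Then $(1-\epsilon_1)f^\circ+\epsilon_1f_\omega\in\mathcal F$ for a small constant $\epsilon_1$. This mixing multiplies distances by $\epsilon_1$ and does not increase Kullback divergences. We may therefore work with the $f_\omega$.

*Separation.* Since $\psi_M^{ft}$ vanishes near $0$, there is a Schwartz function $\tilde\psi$ with $\tilde\psi^{(d)}=(-1)^d\psi_M$. Its integer translates are biorthogonal to those of $\psi_M^{(d)}$. Hence $\|\sum_kc_k\psi_M^{(d)}(\cdot-k)\|_p\gtrsim\|c\|_p$, and
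$$\|f_\omega^{(d)}-f_{\omega'}^{(d)}\|_p^p\gtrsim(\epsilon a2^{jd})^pN2^{-j}\,\#\{k:\omega_k\ne\omega_k'\}.\tag{13}$$

*Divergence.* We have
$$(g*f_\omega)(\xi)\gtrsim N^{-1-\rho}(1+|\xi|/N)^{-\rho-2}.\tag{14}$$
If $\rho=\kappa$, this follows from the second term of $F$. If $\rho=b<\kappa$, it follows from the first term and the lower bound on $g$ in $(B)$.

Write $(g*\Psi_0)^{ft}=PZ$, where
$$P(t)=(1-e^{\mathrm it})^\nu\sum_m\chi(m/N)e^{\mathrm imt},\qquad Z(t)=2^{-j}\psi_M^{ft}(2^{-j}t)/H(t).$$
The coefficients of $P$ are $\nu$th differences of $\chi(\cdot/N)$. They are $O(N^{-\nu})$ and have frequencies $O(N)$. Thus $\int_0^{2\pi}|P^{(m)}|^2\lesssim N^{2m+1-2\nu}$ for each fixed $m$.

The function $Z$ is supported where $|t|\sim2^j$. By $(B)$ and the choice of $j_0$, it and its derivatives are $O(2^{-j(\alpha+1)})$. The Plancherel formula now gives
$$\int|\xi/N|^{2m}(g*\Psi_0)^2\lesssim2^{-j(2\alpha+1)}N^{1-2\nu}\qquad(m=0,1,\dots).$$
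Each $\Psi_k$ is a translate of $\Psi_0$ by less than $1$. Hence, if $\omega$ and $\omega'$ differ in one coordinate, (12) and (14) yield
$$\int\frac{(g*f_\omega-g*f_{\omega'})^2}{g*f_{\omega'}}\lesssim\epsilon^2a^22^{-j(2\alpha+1)}N^{2+\rho-2\nu}\lesssim\frac{\epsilon^2}{n'}.$$
The Kullback divergence between the two samples is therefore $O(\epsilon^2n/n')$.

For $\iota\ne2$, apply Assouad's lemma to the index $\omega$ for which $f_\omega^{(d)}$ is nearest to $\hat f$. For $\iota=2$, we have $\ln|I|\sim\ln n$, so Fano's lemma applies when $\epsilon$ is small. In both cases, (12) and (13) give the lower bound $c\,(n')^{-\mu_\iota p}$. □

## 5 Exact rates

In zone 2, Theorems 3.1 and 4.1 already match. In the other zones we select a member of $\mathcal F$ that is compatible with the data, in the spirit of [15]. The tolerance grows with the distance from the critical level, as for the thresholds in [16].

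Zone 4 needs an additional argument. There the important coefficients occupy few residue classes, and searching all classes would cost a logarithm. Because $f\ge0$, these classes can be located at coarser levels, where the noise is smaller.

**Lemma 5.1** *Let the parameters lie in zone $\iota\in\{1,3,4\}$, and let $\epsilon>0$. For every $f\in\mathcal F$ and integer $u\ge1$ there is a Borel set $\Omega_u(f)\subset\mathbb R^n$ with $P_f(\Omega_u(f)^c)\lesssim2^{-u}$ and the following property. If $\Omega_u(f)\cap\Omega_u(\bar f)\ne\emptyset$, then*
$$\big(\theta(f)-\theta(\bar f)\big)_{j,\cdot,l}[i]\lesssim2^{\epsilon u}\eta_n\qquad\text{whenever }\Delta\le u .$$

*Proof* We may assume that $u$ is large, taking $\Omega_u(f)=\emptyset$ otherwise. There are $O(u^3)$ triples with $\Delta\le u$. So it suffices to treat one triple with failure probability $O(2^{-2u})$. We drop the indices $j,l$.

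*Step 1: a reduction.* Suppose that for each $f$ we have a deterministic set $E(f)\subset\mathbb Z$ and an event $\Omega'(f)$ with $P_f(\Omega'(f)^c)\lesssim2^{-2u}$, such that:

(P1) $\sum_{k\in E(f)\setminus E_0(f)}v_k/n\lesssim2^{i+Cu}\eta_n^2$.

(P2) If $\Omega'(f)\cap\Omega'(\bar f)\ne\emptyset$ and $k\notin E(f)\cap E(\bar f)$, then $|\theta_k(f)|+|\theta_k(\bar f)|\lesssim\eta_n$.

Intersect $\Omega'(f)$ with the event that fewer than $2^{i-2}$ indices $k\in E(f)\setminus E_0(f)$ satisfy $|\hat\theta_k-\theta_k(f)|>2^{\epsilon u}\eta_n$. For $Q\ge2$ and $k\notin E_0(f)$, the Rosenthal inequality and Lemma 2.2(b) give
$$E_f|\hat\theta_k-\theta_k|^Q\lesssim(v_k/n)^{Q/2}+(B/n)^{Q-2}v_k/n\lesssim\eta_n^{Q-2}v_k/n .$$
By (P1) and the Markov inequality, the added event fails with probability $O(2^{Cu-\epsilon Qu})$. This is $O(2^{-2u})$ for large $Q$.

Suppose that a sample lies in the resulting events for both $f$ and $\bar f$. By (P2), $|\theta_k(f)-\theta_k(\bar f)|\lesssim2^{\epsilon u}\eta_n$ for all but fewer than $4\cdot2^{i-2}$ indices. This is the assertion.

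It remains to construct $E(f)$ and $\Omega'(f)$. Note that $x+y-i=(j+l-i)_+$. In zones 1 and 3 we have $i_*=j_*+l_*$, so this quantity is at most $u$. In zone 4 we have $i_*=l_*$, so it is at most $j_*+u$. That is $O(u)$ if $u>c_0\ln n$ for a fixed $c_0>0$. In all these cases, Lemma 2.2(b) allows $E(f)=\mathbb Z$ and $\Omega'(f)=\mathbb R^n$.

*Step 2: trees of masses.* Now let $\iota=4$ and $u\le c_0\ln n$. Here $\kappa_r>0$, since otherwise $\mu_3=\mu_4$. So $j_*\sim l_*\sim\ln n$. For small $c_0$ we have $l\ge1$ and $j\ge u$, and hence $y=l$.

The equation $D(e_*)=\log_2n$ reads $n=2^{(2\alpha-1)j_*+(2\nu+2\kappa-\rho)l_*}$. Thus, with $N=2^l$ and a constant integer $C_1$,
$$2^{-C_1u}\le n^{-1/2}2^{(\alpha-1/2)j}N^{\nu+\kappa-\rho/2}\le2^{C_1u}.\tag{15}$$
Put $h=2^{-C_1u}N^{-\kappa}$. Then $2^{j-l}h\le\eta_n$.

We treat the indices $k\ge0$. The negative indices are handled by the reflected construction, after which the two index sets are united and the two events intersected.

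A *node* is a triple $(m,j',k')$ of nonnegative integers with $k'<2^{j'}$. It is a root if its level $j'$ is $0$. Otherwise its parent is $(m,j'-1,\lfloor k'/2\rfloor)$. With $I_m=\mathbb Z\cap[(m+\frac12)N,(m+1+2\nu)N]$, define its mass by
$$M_f(m,j',k')=\sum_{t\in I_m}\int f(\xi)\,\chi(2^{j'}(\xi-t)-k')\,d\xi .$$
Since $L_0\ge2$, we have $\chi(2\xi-k')\le\chi(\xi-\lfloor k'/2\rfloor)$. So a parent has at least the mass of either child.

The masses at one level sum to at most $CP(X\ge N/2-C)\lesssim N^{-\kappa}$. Call a node *heavy for $f$* if $M_f\ge h/2$. Each level then has $O(2^{C_1u})$ heavy nodes.

Attach the index $k=k'+2^jt$, where $0\le k'<2^j$ and $mN\le t<(m+1)N$, to the node $(m,j,k')$. Since $f\ge0$ and $|\phi|\lesssim\chi$,
$$|\theta_k(f)|\lesssim2^{j-l}M_f(m,j,k').\tag{16}$$

*Step 3: estimating the masses.* Let $\hat\theta^\chi$ denote the estimators of Section 2 with $\chi$ in place of $\phi$. With $\bar l=l+(C_1+1)u$, put
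$$\hat M(m,j',k')=2^{-j'}\sum_{t\in I_m}\sum_{l'=0}^{\bar l}\hat\theta^\chi_{j',\,k'+2^{j'}t,\,l'} .$$
We have $\sum_{l'\le\bar l}F_{l'}=1-A_{\bar l}$, and the coefficients of $A_{\bar l}$ are $O(2^{-\bar l})$. So the bias of $\hat M$ is $O(N2^{-\bar l}N^{-\kappa})=O(2^{-u}h)$, which is at most $h/8$ for large $u$.

The sets $I_m$ have $O(N)$ elements, lie in $[N/2,\infty)$ and have bounded overlap. Fix $(j',k')$. The Minkowski and Cauchy–Schwarz inequalities, the second bound in (7), and (15) give
$$\Big(\sum_m\operatorname{Var}\hat M(m,j',k')\Big)^{1/2}\lesssim n^{-1/2}2^{j'(\alpha-1/2)}N^{(1-\rho)/2}2^{\bar l(\nu-1/2)}\le2^{C_2u}2^{-(j-j')(\alpha-1/2)}h .$$

Let $J=j-C_3u$, with an integer $C_3$ chosen below. Let $\Omega'(f)$ be the event that $|\hat M-M_f|\le h/4$ at every root, and at every node of level at most $J$ whose parent is heavy for $f$. At each level, these nodes involve $O(2^{C_1u})$ values of $k'$. By the Chebyshev inequality,
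$$P_f(\Omega'(f)^c)\lesssim\sum_{j'\le J}2^{(C_1+2C_2)u}2^{-(j-j')(2\alpha-1)}.$$
Since $\alpha>1/2$, this is $O(2^{-2u})$ for large $C_3$. The constants $C_1,C_2,C_3$ do not depend on $c_0$, so we can take $c_0$ small enough that $J\ge0$.

*Step 4: verifying (P1) and (P2).* Let $E(f)$ consist of the indices attached to nodes whose ancestor at level $J$ is heavy for $f$. Since $|i-l|\le u$,
$$|E(f)|\lesssim2^{(C_1+C_3)u}N\le2^{i+Cu}.$$
So (P1) follows from Lemma 2.2(b).

Take a sample in $\Omega'(f)\cap\Omega'(\bar f)$, and suppose that the node of $k$ has $M_f\ge h$. Then all its ancestors have $M_f\ge h$. At the root, $|M_f-M_{\bar f}|\le h/2$, so the root is heavy for both densities. The next ancestor is therefore controlled by both events, and it too is heavy for both. Continuing to level $J$ gives $k\in E(f)\cap E(\bar f)$.

The same argument applies with $f$ and $\bar f$ exchanged. So if $k\notin E(f)\cap E(\bar f)$, both masses at its node are less than $h$. Now (16) and $2^{j-l}h\le\eta_n$ prove (P2). □

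**Theorem 5.1** *Assume $(A_b)$, and let the parameters lie in zone 1, 3 or 4. Then there is an estimator $\tilde f$, depending on $\mathcal F$ and $p$, such that*
$$\sup_{f\in\mathcal F}E\|\tilde f^{(d)}-f^{(d)}\|_p^p\lesssim n^{-\mu p}.$$
*Consequently, under $(A_b)$ and $(B)$, relation (3) holds over $\mathcal F$ in all four zones.*

*Proof* Apply Lemma 5.1 with $\epsilon<\min\{c_*,1/p\}$. Let $U(f)$ be the least $u$ such that the sample lies in $\Omega_{u'}(f)$ for all $u'\ge u$, with $U(f)=\infty$ if there is none. Then $P_f\{U(f)>u\}\lesssim2^{-u}$, so $E_f2^{\epsilon pU(f)}\lesssim1$.

Enumerate a countable set $\mathcal F_0\subset\mathcal F$ that is dense for the norm $\|f\|_1+\|f^{(d)}\|_p$. Let $\tilde f$ be its first element minimizing $U$. This choice is measurable.

If $f\in\mathcal F_0$, then $U(\tilde f)\le U(f)$. For each triple, use Lemma 5.1 with $u=\max\{U(f),\lceil\Delta\rceil\}$. Together with Lemma 2.2(a), (9) and Lemma 3.2(b), this gives
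$$\|\tilde f^{(d)}-f^{(d)}\|_p\lesssim2^{\epsilon U(f)}\sum_{j,l,i}2^{\epsilon\Delta}\Gamma_n\lesssim2^{\epsilon U(f)}n^{-\mu}.$$
The risk bound follows on $\mathcal F_0$. The loss is bounded by Lemma 3.2(a), so for fixed $n$ the risk is continuous in the chosen norm. The bound therefore extends to $\mathcal F$.

The last assertion follows by combining this bound with Theorems 3.1 and 4.1. □

**Remark 5.1** Let $\mu_0=\min\{\mu_1,\mu_2\}$ be the exponent for compact support. Evaluating $\Lambda-\mu_0D$ at $e_3$ and $e_4$ shows that $\mu=\mu_0$ if and only if $\tau\ge\mu_0\gamma$. So, under $(A_b)$ and $(B)$, the exponent of [2] remains valid on the line exactly when
$$\min\{\kappa,b\}\ \ge\ 2\nu-2+\frac2r-\frac1{\mu_0}\Big(\frac1r-\frac1p\Big).$$
For $p=r$ the threshold is $2\nu-2+2/p$. For $\nu=1$ and $\mu_2\le\mu_1$ it is not positive, so no moment condition is needed.

**Remark 5.2** All four zones occur. Let $p=r>1$, $\nu\ge2$ and $b\ge\kappa$. The parameters lie in zone 4 for $\kappa<(2\nu-2)\frac{p-1}{p+1}$, in zone 3 strictly between this value and $2\nu-2+2/p$, and in zone 1 above it. Zone 2 occurs when $\mu_2<\mu_1$ and the inequality in Remark 5.1 is strict. For $\kappa=d=0$, formally putting $\nu=1/2$ in $\mu_3$ gives the tail exponent of [7] for noise without zeros.

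**Remark 5.3** Two questions about logarithms remain open. If several exponents share the positive minimum, our bounds determine the rate only up to a power of $\ln n$. This includes the case $\nu=1$, $\kappa=0$, $0<\mu<\mu_0$, where $\mu_3=\mu_4$ identically. Also, the estimator of Theorem 5.1 is not adaptive. Our adaptive bound is of exact order in zone 2, and exceeds the minimax risk by the factor $(\ln n)^{\mu p}$ in the other three zones.

## References

1. Delaigle, A, Meister, A: Nonparametric function estimation under Fourier-oscillating noise. Stat. Sin. **21**, 1065-1092 (2011)
2. Guo, H, Liu, Y: Wavelet estimations for densities and their derivatives with Fourier oscillating noises. J. Inequal. Appl. **2014**, 236 (2014)
3. Hall, P, Meister, A: A ridge-parameter approach to deconvolution. Ann. Stat. **35**, 1535-1558 (2007)
4. Meister, A: Deconvolution from Fourier-oscillating error densities under decay and smoothness restrictions. Inverse Probl. **24**, 015003 (2008)
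5. Belomestny, D, Goldenshluger, A: Density deconvolution under general assumptions on the distribution of measurement errors. Ann. Stat. **49**, 615-649 (2021)
6. Goldenshluger, A, Kim, T: Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. arXiv:2101.02491 (2021)
7. Lepski, OV, Willer, T: Estimation in the convolution structure density model. Part II: adaptation over the scale of anisotropic classes. arXiv:1704.04420 (2017)
8. Härdle, W, Kerkyacharian, G, Picard, D, Tsybakov, A: Wavelets, Approximation, and Statistical Applications. Springer, New York (1998)
9. Kalifa, J, Mallat, S: Thresholding estimators for linear inverse problems and deconvolutions. Ann. Stat. **31**, 58-109 (2003)
10. Donoho, DL, Johnstone, IM, Kerkyacharian, G, Picard, D: Density estimation by wavelet thresholding. Ann. Stat. **24**, 508-539 (1996)
11. Juditsky, A, Lambert-Lacroix, S: On minimax density estimation on $\mathbb R$. Bernoulli **10**, 187-220 (2004)
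12. Reynaud-Bouret, P, Rivoirard, V, Tuleau-Malot, C: Adaptive density estimation: a curse of support? J. Stat. Plan. Inference **141**, 115-139 (2011)
13. Boucheron, S, Lugosi, G, Massart, P: Concentration Inequalities. Oxford University Press, Oxford (2013)
14. Tsybakov, AB: Introduction to Nonparametric Estimation. Springer, New York (2009)
15. Nemirovski, A: Topics in non-parametric statistics. In: Lecture Notes in Math., vol. 1738. Springer, Berlin (2000)
16. Delyon, B, Juditsky, A: On minimax wavelet estimators. Appl. Comput. Harmon. Anal. **3**, 215-228 (1996)
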